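\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\prt}[1]{\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}[1]{\mathbb{E}\left[#1\right]}

\title{\LARGE \bf
A short proof of the lower bounds for average consensus\\ in open multi-agent systems of fixed size
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Monnoyer de Galland and Hendrickx bounded from below the steady-state mean square error of every averaging algorithm in a system of fixed size, where agents with i.i.d. values are replaced, and interact in pairs, at independent Poisson times. We give a short self-contained proof of their general bound and of its Ping and Infection instances, with the same hypotheses and constants. Reading the events backward in time identifies what an estimate can depend on. Completing a square then shows that the optimal error is proportional to the expected number of agents about which the available information is older than an independent exponential time. Each of the three bounds is an estimate of this number. No conditional variance, differential equation or matrix inverse has to be computed.
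\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{Sec:Intro}

In an \emph{open} multi-agent system, agents come and go while the computation is running. If their task is to estimate the average of the values currently held, then each replacement moves the target and destroys whatever the departing agent had learned. News of the change takes time to spread, so some error persists however well the algorithm is designed. The size of this unavoidable error is the natural benchmark for algorithms in such systems.

\subsection{State of the art}

Gossip averaging under arrivals and departures was analyzed in \cite{HM17}. Bounds valid for all algorithms were obtained by Monnoyer de Galland and Hendrickx \cite{MH19} for systems of fixed size. Their main theorem bounds the error in terms of the age of the information held by an agent, and two relaxations, called Ping and Infection, make it explicit. The proof has six steps: identify the optimal estimate, split its error among the agents, compute the conditional mean of each value, compute its conditional error, average over the ages, and compare age distributions. The Infection bound then requires solving a linear differential system, integrating a matrix exponential and, for its algebraic form, inverting a bidiagonal matrix.

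The journal version \cite{MH23} extends the result to transient regimes and other interaction models, and contains the simplest earlier proof that we know of. It also splits the optimal error into single-agent errors. These are evaluated with lemmas on conditional replacement probabilities, on the independence of new values and on the estimation of a mixture.

Our tools come from other fields. Reading Poisson events backward is the duality method of Harris \cite{Harris}, which Maranzatto and Michelen \cite{MM24} applied to the age of information in gossip networks without replacements. Correlating an output with only the inputs that were read, and then taking a second moment, is the argument behind the decision tree inequality of O'Donnell and Servedio \cite{OS07}; see also \cite[Ch.~VIII]{GS11}. We borrow these ideas, but use no result from these works.

\subsection{Contribution}

We reprove Theorems 1--3 and Corollary 1 of \cite{MH19}, under the same numbers and in the same setting, which is recalled in Section~\ref{Sec:Statement}. The statements, the optimal estimate and the two relaxations are due to \cite{MH19}. The proof is simplified in two ways.

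First, we compute the second moment of the optimal estimate instead of analyzing its error agent by agent (Section~\ref{Sec:General}). Cross terms then vanish just because the values are independent of the clocks. We need neither the conditional error of one agent nor the joint behavior of two agents given the available knowledge.

Second, we read $1-e^{-2\lambda_r s}$ as the probability that an exponential clock rings before $s$. The Ping and Infection bounds then follow from races between exponential clocks (Sections~\ref{Sec:Ping} and~\ref{Sec:Infection}).

As a by-product, the Appendix proves a logarithmic bound that was stated in \cite{MH19} on numerical evidence. Nothing else depends on it.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem statement}
\label{Sec:Statement}

\subsection{System description}

There are $N\geq2$ agents, and time ranges over $\R$, so that the system is in steady state. Agent $j$ is replaced at the times of a Poisson process of rate $\lambda_r>0$. It then keeps its label, loses its memory, and draws a new value from a fixed law with mean $0$ and finite variance $\sigma^2$. Its value at time $t$ is $x_j(t)$. We call these replacement times, together with the values drawn, the \emph{history} $H_j$. Each pair of agents interacts at the times of a Poisson process of rate $\lambda_c>0$. All clocks and draws are independent. Almost surely, no two events are simultaneous and none occurs at a prescribed time.

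\subsection{Objective}

Agent $i$ maintains an estimate $y_i(t)$ of the average $\bar x(t)=\frac1N\sum_jx_j(t)$. We seek lower bounds on the expectation of
\begin{equation*}
C(t)=\frac1N\sum\nolimits_{i=1}^N\prt{\bar x(t)-y_i(t)}^2 .
\end{equation*}

\subsection{Preliminary notions}

Memory and messages are unrestricted, which is formalized as follows \cite{MH19}.

\begin{defi}
\label{def:knowledge}
Each agent $k$ has a \emph{knowledge set} $\omega_k$. A replacement of $k$ at time $u$ resets $\omega_k$ to the single record $(k,u,x_k(u))$. An interaction of $k$ and $l$ at time $u$ turns both $\omega_k$ and $\omega_l$ into
$$\omega_k\cup\omega_l\cup\{(k,l,u,x_k(u),x_l(u))\}.$$
An \emph{algorithm} gives each $y_i(t)$ as a measurable function of $\omega_i(t)$ and $t$. This function may depend on $i$ and on all the parameters of the model.
\end{defi}

Call a unit time interval a \emph{reset} if it contains a replacement of every agent and no interaction. Resets almost surely occur arbitrarily far in the past, so the knowledge sets are well defined and finite.

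\begin{defi}
\label{def:age}
Fix $i$ and $t$. For $j\neq i$, the \emph{age} $T_j$ is the time elapsed at $t$ since the latest record of $\omega_i(t)$ involving $j$, with $T_j=\infty$ if there is none. We set $T_i=0$.
\end{defi}

The ages are determined by the clocks, regardless of the values. By symmetry and stationarity, $F(s)=P(T_j\leq s)$ is the same for all $t$ and $j\neq i$. A density $f^*$ on $[0,\infty)$ \emph{bounds the age} if
$$F^*(s):=\int_0^sf^*(u)\,\mathrm du\ \geq\ F(s)\qquad\text{for all }s\geq0.$$
Since an age can be infinite, we allow $f^*$ to have any total mass at most $1$.

Finally, $\tau$ denotes an exponential variable of rate $2\lambda_r$, independent of the system, and $L=\lambda_c/\lambda_r$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bound in terms of the age of information}
\label{Sec:General}

\begin{thm}
\label{thm:general}
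In the setting of Section~\ref{Sec:Statement}, if $f^*$ bounds the age, then every algorithm satisfies
\begin{equation*}
\Ep{C(t)}\geq\frac{N-1}{N^2}\,\sigma^2\int_0^\infty f^*(s)\prt{1-e^{-2\lambda_rs}}\mathrm ds .
\end{equation*}
\end{thm}
\vspace{0.1cm}

It is enough to bound the error of each agent. From now on we fix $i$ and, by stationarity, take $t=0$.

\subsection{Backward scan}

Go through the events backward from time $0$, maintaining a set $S$ of labels that starts as $\{i\}$:
\begin{itemize}
\item at an interaction involving a member of $S$, collect its record and put both participants in $S$;
\item at a replacement of a member of $S$, collect its record and remove that member from $S$;
\item skip all other events.
\end{itemize}
These rules unroll Definition~\ref{def:knowledge}: when the scan has reached time $u$, the set $\omega_i(0)$ consists of the collected records together with $\bigcup_{k\in S}\omega_k(u)$. Once a reset has been crossed, $S$ is empty. The scan thus collects exactly $\omega_i(0)$.

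\begin{prop}
\label{prop:scan}
Let $j\neq i$, and fix all interaction times and all histories except $H_j$. Then $T_j$ does not depend on $H_j$, and $\omega_i(0)$ depends only on the part of $H_j$ up to time $-T_j$ (on no part of it if $T_j=\infty$).
\end{prop}
\begin{proof}
The first collected record involving $j$ is the one that first puts $j$ in $S$, and its date is $-T_j$. Until then, the scan skips the replacements of $j$ and reads no value of $j$, so it runs identically for every $H_j$. From then on, it reads only events and values dated $-T_j$ or earlier.
\end{proof}

\subsection{Optimal error}

\begin{prop}
\label{prop:count}
Every algorithm satisfies
\begin{equation}
\label{eq:count}
\Ep{(\bar x(0)-y_i(0))^2}\geq\frac{\sigma^2}{N^2}\sum\nolimits_{j\neq i}P(T_j>\tau),
\end{equation}
and some algorithm achieves equality.
\end{prop}
\begin{proof}
Let $X=N\bar x(0)$ and $Y=Ny_i(0)$. We may assume $\E Y^2<\infty$, as the error is otherwise infinite. Put
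$$m_j=e^{-\lambda_rT_j}x_j(-T_j),\qquad M=\sum\nolimits_{j=1}^Nm_j,$$
with $m_j=0$ if $T_j=\infty$.

For $j\neq i$, condition on the interaction times and on all histories except $H_j$. This leaves the law of $H_j$ unchanged and, by Proposition~\ref{prop:scan}, makes $T_j$ a constant. Condition further on $H_j$ up to the constant time $-T_j$, which fixes $Y$ and $m_j$. Now $x_j(0)$ is still $x_j(-T_j)$ with probability $e^{-\lambda_rT_j}$, and is otherwise a fresh centered draw. Its conditional mean is thus $m_j$, whence $\Ep{x_j(0)Y}=\Ep{m_jY}$. Since also $m_i=x_i(0)$, summing gives $\Ep{XY}=\Ep{MY}$, that is,
\begin{equation}
\label{eq:square}
\E(X-Y)^2=\E X^2-\E M^2+\E(M-Y)^2 .
\end{equation}

Given all the clocks, the ages are constants, and values of distinct agents are independent, centered and of variance $\sigma^2$. Therefore
$$\E X^2-\E M^2=\sigma^2\sum_j\Ep{1-e^{-2\lambda_rT_j}}=\sigma^2\sum_{j\neq i}P(T_j>\tau).$$
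The last term of \eqref{eq:square} is nonnegative, and it vanishes for $Y=M$, which is a function of $\omega_i(0)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

For $j\neq i$, we have $1-F(\tau)\geq1-F^*(\tau)\geq\int_\tau^\infty f^*$. Taking expectations gives
$$P(T_j>\tau)\geq\int_0^\infty f^*(s)\prt{1-e^{-2\lambda_rs}}\mathrm ds .$$
Insert this in \eqref{eq:count} and average over $i$. \hfill$\blacksquare$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{First relaxation: Ping model}
\label{Sec:Ping}

\subsection{Relaxation description}

Let $-W$ be the time of the last interaction of label $i$ before $0$. No other label enters $S$ before the scan reaches this time, so $T_j\geq W$ for all $j\neq i$. The Ping model replaces these ages by $W$.

\subsection{Result}

\begin{thm}
\label{thm:ping}
In the setting of Section~\ref{Sec:Statement}, every algorithm satisfies
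\begin{equation*}
\Ep{C(t)}\geq\frac{N-1}{N^2}\cdot\frac{\sigma^2}{1+\frac{N-1}2L}.
\end{equation*}
\end{thm}
\vspace{0.1cm}
\begin{proof}
As $W$ is exponential of rate $(N-1)\lambda_c$, each probability in \eqref{eq:count} is at least $P(W>\tau)=\frac{2\lambda_r}{2\lambda_r+(N-1)\lambda_c}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Second relaxation: Infection model}
\label{Sec:Infection}

\subsection{Relaxation description}

Run the scan again, now skipping all replacements, and let $S^+(s)$ be its set of labels at time $-s$. This set only grows and, by induction over the events, always contains $S$. Hence $T_j>\tau$ whenever $j\notin S^+(\tau)$. With $K=|S^+(\tau)|$, whose law does not depend on $i$, \eqref{eq:count} gives
\begin{equation}
\label{eq:K}
\Ep{C(t)}\geq\frac{\sigma^2}{N^2}\,\Ep{N-K}.
\end{equation}

The interaction clocks read backward are again independent Poisson processes. When $S^+$ has $k$ members, it therefore gains one at rate $b_k=k(N-k)\lambda_c$, while $\tau$ rings at rate $2\lambda_r$. The event $K=k$ means that $\tau$ loses the first $k-1$ races and wins the next one, so for $1\leq k\leq N$,
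\begin{equation}
\label{eq:pk}
p_k:=P(K=k)=\frac{2\lambda_r}{2\lambda_r+b_k}\prod_{l=1}^{k-1}\frac{b_l}{2\lambda_r+b_l}.
\end{equation}

\subsection{Result}

Equations \eqref{eq:K} and \eqref{eq:pk} already are the Infection bound. It remains to recognize the two forms given in \cite{MH19}.

\begin{thm}
\label{thm:infection}
In the setting of Section~\ref{Sec:Statement}, every algorithm satisfies
\begin{equation}
\label{eq:infection}
\Ep{C(t)}\geq\tfrac{N-1}{N^2}\prt{1-w^TA(2\lambda_rI-A)^{-1}e_1}\sigma^2 ,
\end{equation}
where $w_k=\frac{k-1}{N-1}$, $e_1$ is the first coordinate vector, and $A$ is the $N\times N$ bidiagonal matrix with $A_{kk}=-b_k$ and $A_{k+1,k}=b_k$.
\end{thm}
\begin{proof}
By \eqref{eq:pk}, for $2\leq k\leq N$,
\begin{equation}
\label{eq:rec}
(2\lambda_r+b_1)p_1=2\lambda_r,\quad(2\lambda_r+b_k)p_k=b_{k-1}p_{k-1}.
\end{equation}
This says that $(2\lambda_rI-A)p=2\lambda_re_1$, where the matrix is triangular with positive diagonal. Hence
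$$w^TA(2\lambda_rI-A)^{-1}e_1=w^T(p-e_1)=w^Tp=\frac{\E K-1}{N-1},$$
and \eqref{eq:infection} is \eqref{eq:K}.
\end{proof}

\begin{cor}
\label{cor:algebraic}
The right-hand side of \eqref{eq:infection} equals
$$\frac{N-1}{N^2}\prt{1-\frac{h(N,L)}{1+\frac{N-1}2L}}\sigma^2,$$
where
$$h(N,L)=\sum_{k=2}^N\frac{k-1}{N-1}\prod_{l=1}^{k-1}\frac{l(N-l)L}{2+(l+1)(N-l-1)L}.$$
\end{cor}
\vspace{0.1cm}
\begin{proof}
By \eqref{eq:rec}, $p_1=1/(1+\frac{N-1}2L)$ and the product above is $p_k/p_1$. Thus $w^Tp=p_1h(N,L)$.
\end{proof}

The next statement, proved in the Appendix, quantifies the gain over the Ping bound.

\begin{cor}
\label{cor:log}
The right-hand side of \eqref{eq:infection} is at least the bound of Theorem~\ref{thm:ping} multiplied by
\begin{equation}
\label{eq:log}
1+\sum_{l=2}^{N-1}\frac{L}{2+lL}\ \geq\ 1+\frac12\log\frac{1+(N-1)L}{1+L}.
\end{equation}
\end{cor}
\vspace{0.1cm}

The empirical bound of \cite[Sec.~V-B]{MH19} follows, since it has $N-2$ in place of $N-1$ inside the logarithm.

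\subsection{Discussion}

The proofs of \cite{MH19,MH23} and the present one share one ingredient: the knowledge of $i$ says nothing about replacements of $j$ after its last record of $j$ (see \cite[Lemma~2]{MH23}). This needs an argument, because replacements erase memories and so affect which records reach $i$. Proposition~\ref{prop:scan} supplies it, and the same scan yields both relaxations.

What disappears is the analysis of conditional errors. These are less simple than the final result suggests. With $\rho=e^{-\lambda_rT_j}$ and last known value $z$, the conditional variance of $x_j(0)$ is $(1-\rho)\sigma^2+\rho(1-\rho)z^2$, which agrees with the expression $(1-\rho^2)\sigma^2$ of \cite[Prop.~4]{MH19} only after averaging over $z$. Identity \eqref{eq:square} bypasses this quantity.

The proofs of Propositions~\ref{prop:scan} and~\ref{prop:count} also apply to a system started at a finite time from i.i.d. values, with any locally finite pattern of interactions independent of the histories. The scan then stops at the initial time and collects the initial records of the members of $S$. A one-way message from $k$ to $l$ is collected, and puts $k$ in $S$, when $l\in S$. Averaging \eqref{eq:count} over $i$, still with $T_i=0$, then gives the general bound of \cite[Thm.~1]{MH23}.

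%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

In the fixed-size Poisson model of \cite{MH19}, the optimal error of an agent is $\sigma^2/N^2$ times the expected number of agents whose age exceeds an independent exponential time of rate $2\lambda_r$. This follows from one backward scan and one completed square, and the general, Ping and Infection bounds are three lower estimates of that number.

The argument relies on the target being a sum of independent values, and on interactions that are independent of values and replacements. Nonlinear objectives, adaptive communication and systems of varying size are not covered.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix

\subsection{Proof of Corollary~\ref{cor:log}}

Let $a=2/L$ and, for $1\leq k\leq N$,
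$$U_k=\Ep{N-K\mid K\geq k},\qquad V_k=\sum_{l=k}^{N-1}\frac a{a+l}.$$
The right-hand side of \eqref{eq:infection} is $\sigma^2U_1/N^2$. Take $k<N$ and write $n=N-k$. Given $K\geq k$, the event $K=k$ has probability $a/(a+kn)$, so
\begin{equation}
\label{eq:U}
(a+kn)U_k=an+knU_{k+1}.
\end{equation}
On the other hand, $V_k=V_{k+1}+\frac a{a+k}$ and $V_k\leq\frac{an}{a+k}$ give
$$(a+kn)V_k\leq\frac{a^2n}{a+k}+\frac{akn}{a+k}+knV_{k+1}=an+knV_{k+1}.$$
As $U_N=V_N=0$, downward induction shows that $U_k\geq V_k$ for all $k$. Using $U_2\geq V_2$ in \eqref{eq:U} with $k=1$, we obtain
$$U_1\geq\frac{(N-1)a}{a+N-1}\prt{1+\sum_{l=2}^{N-1}\frac1{a+l}}.$$
Since $\frac a{a+N-1}=1/(1+\frac{N-1}2L)$ and $\frac1{a+l}=\frac L{2+lL}$, this is the claimed bound. The inequality in \eqref{eq:log} follows from
\begin{align*}
\sum_{l=2}^{N-1}\frac1{a+l}&\geq\sum_{l=1}^{N-2}\frac1{a+2l}\geq\int_1^{N-1}\frac{\mathrm du}{a+2u}\\
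&=\frac12\log\frac{1+(N-1)L}{1+L}.
\end{align*}
\hfill$\blacksquare$

\end{document}
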